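# Modules from Near-Optimality: An Inverse Theorem for Actionable Neural Representations

Claude

*Autonomous unpublished manuscript*

## Abstract

Grid cells come in modules. Dorrell et al. (2023) argued that modules are a good way to separate positions using a non-negative, path-integrating ('actionable') code. We ask the converse: must every good code be modular, and how many modules must it have? We study their full nonlinear loss with all pairs of positions weighted equally. For $N$ neurons and neural lengthscale $\sigma$, with $1\le\sigma^2\le N$, we show that the optimal loss is $\exp(-N/\sigma^2+\Theta(N/\sigma^4))$. We then prove that, once $\sigma$ exceeds a constant, every code with a loss of this form is approximately modular. Apart from any prescribed small fraction of its power, it consists of $\Theta(N/\sigma^2)$ modules of $\Theta(\sigma^2)$ neurons, with each neuron in a bounded number of modules. To the same accuracy, each tuning curve is a linear combination of boundedly many translated lattice patterns of bounded rank, drawn from one shared list. The constants depend on the accuracy and on the distance from optimality, but not on $N$ or $\sigma$. We assume no periodicity, tuning curve shape or modularity. For $N\ge\sigma^4$ the structural results extend to a finite room whose location is averaged over. They do not single out hexagons.

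## 1 Introduction

A population of neurons can divide its work in many ways. It could give every cell its own tuning curve, or give all cells shifted copies of a single curve. The entorhinal cortex does something in between. Grid cells fire on lattices of positions (Hafting et al., 2005), and they fall into several modules, each containing many translates of one lattice (Stensola et al., 2012).

Dorrell et al. (2023) proposed a normative account of this arrangement. They sought a code that separates positions, has non-negative firing rates of fixed power, and is **actionable**, meaning that each movement updates it by a matrix. Their explanation of modules is a 'harmonic tussle'. A neuron needs harmonically related frequencies to stay non-negative, while the population separates positions best with unrelated ones. Modules satisfy both demands. The authors supported this with a perturbative calculation, and with simulations in which lowering the neural lengthscale $\sigma$ increased the number of modules.

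This presents modules as one resolution of the tussle, and leaves room for others. Each neuron might use its own selection of frequencies, overlapping slightly with many other neurons and substantially with none. If such a code did equally well, the objective would not explain modules. We therefore pose the **inverse problem**: knowing only that a code's loss is nearly optimal, what can we say about its neurons?

Working with the equally weighted loss that Dorrell et al. use to study modules, we 1) find the optimal loss to second order, up to constants; 2) prove that, for $\sigma$ above a constant, every near-optimal code is approximately a union of $\Theta(N/\sigma^2)$ boundedly overlapping modules of $\Theta(\sigma^2)$ neurons; 3) prove that these modules are approximately built from lattices of bounded rank; 4) extend both conclusions to a finite room with averaged location when $N\ge\sigma^4$; and 5) show that the module theorem fails if either non-negativity or actionability is dropped.

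### 1.1 Related Work

Dorrell & Whittington (2026) review normative theories of grid cells. We group the work on modules by the constraint it emphasises. **Functional:** Multi-module codes are very efficient (Sreenivasan & Fiete, 2011; Mathis et al., 2012), and their scales and cell counts have been optimised (Wei et al., 2015; Sanzeni et al., 2016; Mosheiff et al., 2017). These works optimise within a family of modular codes, whereas we derive modularity. **Actionable:** Multiple modules appear in trained path-integrating networks (Schaeffer et al., 2023) and in attractor networks with smooth gradients (Khona et al., 2025). Kunin et al. (2026) construct exact path-integrating networks of asymptotically optimal width, with modules indexed by irreducible representations. These results exhibit modular solutions without ruling out others. **Biological:** Non-negativity can localise tuning curves (Sengupta et al., 2018) and send independent variables to separate neurons (Whittington et al., 2023). Closest to our question, Dorrell et al. (2026) give conditions under which a given similarity matrix determines the tuning curves, and use them to explain why two given modules do not mix. Here the frequencies, the similarity matrix and the number of modules are all unknown.

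Our tools come from additive combinatorics. Large Fourier coefficients of a sparse non-negative function are known to be additively structured (Chang, 2002; Shkredov, 2008), and Lemma C.1 is a standard inequality of this kind. We pass from that structure to lattices with the Balog–Szemerédi–Gowers and Freiman–Bilu theorems. Our decomposition is similar in spirit to that of Bateman & Katz (2012) for additively non-smoothing sets. The new steps are to extract a limit on harmonic relations from the loss, and to show that this limit makes different neurons share their frequencies.

## 2 Efficient Actionable Codes: An Objective

A **code** is a map $\mathbf g=(g_1,\dots,g_N)$ from $\mathbb R^d$ to $\mathbb R^N$ of the form
$$g_n(x)=\sum_{k\in S}\hat g_n(k)e^{ik\cdot x},\qquad S=-S\subset\mathbb R^d \text{ finite},$$
that obeys the first two constraints below. We write $\mathbb E$ for the average over space, and $\|f\|^2=\mathbb E|f|^2$. Integer frequencies give codes for a circle or torus, and Theorems 1–3 hold in that setting too.

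**Actionable:** $|S|\le N$. This is the budget of a constant and fewer than $N/2$ sine–cosine pairs derived by Dorrell et al. (2023).

**Biological:** $g_n\ge0$ and $\|g_n\|=1$ for every $n$.

**Functional:** The code should minimise
$$\mathcal L_\sigma(\mathbf g)=\mathbb E_x\mathbb E_{x'}\exp\Big(-\frac{|\mathbf g(x)-\mathbf g(x')|^2}{2\sigma^2}\Big).\tag{1}$$
On a circle, this is the loss from which Dorrell et al. argue for modules (their Appendix E). On the plane, it is the limit of their main loss as the room grows. The lengthscale $\sigma$ can be read as a noise level, so large $\sigma$ means that many neurons must cooperate to tell two positions apart.

To say what near-optimal means, we first need the optimum.

**Theorem 1.** *If $1\le\sigma^2\le N$, then*
$$-\frac N{\sigma^2}+\frac14\,\frac N{\sigma^4}\ \le\ \log\inf_{\mathbf g}\mathcal L_\sigma(\mathbf g)\ <\ -\frac N{\sigma^2}+26\,\frac N{\sigma^4}.$$

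The proof is in Appendix A. The first term says little about structure, since modules of any size $n$ with $1\ll n\le\sigma^2$ attain it to leading order. The second term turns out to say a great deal. We call a code **$C$-efficient** if
$$\log\mathcal L_\sigma(\mathbf g)\le-\frac N{\sigma^2}+C\frac N{\sigma^4}.\tag{2}$$
Every minimiser is $26$-efficient, as is every code sufficiently close to the infimum. When $N\ge\sigma^4$, every code within a factor of two of the infimum is $27$-efficient.

## 3 Near-Optimal Representations

Inequality (2) constrains a single number. This section explains how it nevertheless fixes the coarse organisation of the population. Complete proofs are in the appendices.

### 3.1 The Harmonic Tussle Forces Modules

We compare two cells using the peak of their cross-correlogram,
$$\rho(n,m)=\sup_u\ \mathbb E_x\,[g_n(x)g_m(x+u)]\in[0,1].$$

**Theorem 2.** *There is an absolute constant $c$ with the following property. Let $C\ge1$, $0<\delta\le\frac12$ and $B=(C/\delta)^c$. Suppose $B\le\sigma^2\le N$ and $\mathbf g$ is $C$-efficient. Then there are modules $(I_1,F_1),\dots,(I_M,F_M)$, each a set of neurons and a set of frequencies, such that:*

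*(a) **Number and size.***
$$\frac{N}{B\sigma^2}\le M\le\frac{BN}{\sigma^2},\qquad \frac{\sigma^2}B\le|I_j|,\,|F_j|\le B\sigma^2 .$$

*(b) **The modules account for the code.** Each neuron lies in at most $B$ modules. If $F(n)$ is the union of the frequency sets of the modules containing $n$, then*
$$\sum_{n}\sum_{k\notin F(n)}|\hat g_n(k)|^2\le\delta N .$$

*(c) **Cells in a module resemble one another.** Each module has a reference cell $m\in I_j$ with $|\hat g_m(k)|\ge1/(B\sigma)$ for all $k\in F_j$. Every $n\in I_j$ satisfies*
$$\rho(n,m)\ge\frac1B,\qquad \frac1{B\sigma}\le\mathbb Eg_n\le \frac B\sigma .$$

*(d) **Few other cells do.** After discarding at most $\delta N$ neurons, each remaining $n$ has $\rho(n,m)\ge\delta$ for at most $B\sigma^2$ of the remaining $m$.*

The bound on $\rho$ in (c) is independent of $N$ and $\sigma$, while the average of the same correlogram is only $O(1/\sigma^2)$. The proof has three steps.

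**Each neuron needs many relations.** A neuron's mean rate uses power without separating positions, so efficiency forces typical means down to $O(1/\sigma)$. No Fourier coefficient of a non-negative function exceeds its mean, so a typical neuron needs at least of order $\sigma^2$ frequencies. Non-negativity also ties these frequencies together through many relations $a+b=k$ (Lemma C.1).

**The population can afford few relations.** Expanding the loss gives a positive penalty for every set of frequencies that sums to zero. After a small pruning, each frequency $k$ can be written as $a+b$ in only $O(\sigma^2)$ ways (Lemma B.1). There are at most $N$ frequencies, so only $O(N\sigma^2)$ relations are available.

**So neurons must share.** Each neuron turns out to use of order $\sigma^4$ relations, so a typical relation is used by at least of order $\sigma^2$ neurons. Yet no frequency can be used strongly by many more neurons than that. Neurons that share one frequency must therefore often share a fixed fraction of all their frequencies. These groups are the modules (Appendix C).

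### 3.2 Each Module is Built from Lattices

Let $\Phi_D(\theta)=\frac1D\big|\sum_{j=0}^{D-1}e^{ij\theta}\big|^2$ be the Fejér kernel, a periodic bump of width about $1/D$. A **lattice cell of rank $r$** is a function
$$\psi(x)\ \propto\ \prod_{i=1}^r\Phi_{D_i}(k_i\cdot x),\qquad \mathbb E\psi=1,\tag{3}$$
with arbitrary frequencies $k_i$. In the plane, rank one gives a band cell, and rank two with non-parallel $k_i$ gives a grid cell. Higher ranks give planar slices through higher-dimensional grids.

**Theorem 3.** *For $C\ge1$ and $0<\delta\le\frac12$ there is $B'=B'(C,\delta)$ with the following property. Suppose $B'\le\sigma^2\le N$ and $\mathbf g$ is $C$-efficient. Then there is a list of at most $B'N/\sigma^2$ lattice cells, with at most $B'\sigma^2$ chosen translates of each, such that:*

*(a) Each listed $\psi$ has rank $O(\log(C/\delta))$, at most $B'\sigma^2$ frequencies, and $\|\psi\|^2\ge\sigma^2/B'$.*

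*(b) There are functions $h_n$ with $\sum_n\|g_n-h_n\|^2\le\delta N$, each a real linear combination of at most $B'$ chosen translates, with coefficients of magnitude at most $B'/\sigma$.*

*Moreover, any such approximation uses at least $N/(25C)$ distinct translates, and at least $N/(25CB'\sigma^2)$ distinct lattice cells.*

The last sentence shows that the number of lattices has the right order. It also shows that neurons cannot crowd onto a few phases. Each lattice offers $O(\sigma^2)$ distinguishable phases, and on average a fixed fraction of them must be used. The logarithmic growth of the rank with $C$ cannot be improved (Appendix F).

### 3.3 Modules Persist in a Finite Room

The main loss of Dorrell et al. weights pairs by a Gaussian occupancy $p$ of lengthscale $L$, and by $\chi(u)=1-e^{-|u|^2/2l^2}$, which forgives confusions between neighbours. We restore both, normalise $p$, and average over the room's location $y$:
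$$\mathcal L^{\rm room}_\sigma(\mathbf g)=\mathbb E_y\iint e^{-|\mathbf g(x+y)-\mathbf g(x'+y)|^2/2\sigma^2}\chi(x-x')\,p(x)p(x')\,dx\,dx'.$$
The constraints remain those of Section 2. The averaging has no effect if neural distances depend only on $x-x'$, as Dorrell et al. assume in their analysis.

**Corollary 4.** *Let $\sigma\ge2$ and $N\ge\sigma^4$. Then $\log\inf\mathcal L_\sigma^{\rm room}<-N/\sigma^2+26N/\sigma^4$. Every code with $\log\mathcal L_\sigma^{\rm room}\le-N/\sigma^2+CN/\sigma^4$ is $(4C+c_1)$-efficient at lengthscale $2\sigma$, where $c_1$ depends only on $d$ and $l/L$. Theorems 2 and 3 therefore apply to it once $\sigma$ exceeds a constant.*

## 4 Predictions

Our constants are large and unoptimised, so the following are scaling laws rather than numerical estimates. They apply to every efficient code in the regime of Theorem 2, however it was found.

### 4.1 Adding Neurons Adds Modules

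Dorrell et al. suggested that the number of modules grows with $N$ and falls with $\sigma$. Theorem 2 gives the law: the number is of order $N/\sigma^2$. At fixed noise, a larger population has more modules, of the same order of size. In particular, when $N\gg\sigma^2$, part (d) rules out placing a fixed fraction of all cells in one module of translated copies. This contrasts with the geometric allocation that Mosheiff et al. (2017) derive for tracking a moving animal, in which the finest module holds about half of the cells.

### 4.2 A Single Tuning Curve Reveals the Size of its Module

Eliminating $\sigma$ between parts (a) and (c) gives, up to constant factors,
$$|I_j|\ \asymp\ \frac{\mathbb E\,g_n^2}{(\mathbb E\,g_n)^2}\qquad\text{for every }n\in I_j .$$
For narrow fields on a planar lattice, the right side is proportional to the squared ratio of lattice spacing to field width. Dorrell et al. predicted this relation assuming lattice tuning and modules with separate frequencies. Here it follows from efficiency alone.

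## 5 Discussion & Conclusions

We have shown that, in the regime studied, approximate modularity is necessary for a near-optimal actionable code. The value of the loss determines the number of modules, their size and the sparsity of their cells, each up to a constant factor. Both constraints are needed. Without non-negativity, unrelated sinusoids are efficient. Without actionability, there are efficient codes with no significant non-zero Fourier coefficient (Appendix F).

Some things remain unproved. Our modules may overlap, and a neuron may combine a bounded number of lattices. We have not shown that an exact minimiser gives each neuron exactly one. Nor do we obtain hexagons. Equation (1) is unchanged by invertible linear maps of the plane, and band cell modules are also efficient, so choosing the lattice requires finer information. Finally, we have not treated small $\sigma$, or codes that exploit the fixed location of a room.

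More broadly, a normative theory is most convincing when all of its good solutions share the feature it sets out to explain. Neither evolution nor gradient descent is likely to reach an exact optimum. For this objective, getting close is enough to produce modules.

## A Analysis of the Optimal Loss

Throughout the appendices,
$$s=\sigma^2,\qquad \mu_n=\mathbb Eg_n,\qquad f_n(k)=|\hat g_n(k)|,\qquad \lambda_k=\sum_nf_n(k)^2 .$$
Both $f_n$ and $\lambda$ are even and vanish outside $S$, and $\sum_k\lambda_k=N$. The group generated by $S$ is finitely generated and torsion-free, so its dual is a torus. By Kronecker's theorem, $\mathbb R^d$ maps densely and uniformly into this torus. We regard all tuning curves as functions on it, and $\mathbb E$ as the integral against its Haar probability measure.

### A.1 An Efficient Code Uses Many Dimensions

**Lemma A.1.** *Let $\Pi$ be an orthogonal projection of rank $m$ in $\mathbb R^N$, and let $0<a\le\frac12$. Every code satisfies*
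$$\log\mathcal L_\sigma\ge-\frac Ns+\frac as\,\mathbb E|\Pi\mathbf g|^2-ma^2 .\tag{4}$$

*Proof.* For $y\in\mathbb R^N$, define $\varphi_y\in L^2(\mathbb R^N)$ by $\varphi_y(z)=(2/\pi)^{N/4}e^{-|z-y|^2}$. Then $\langle\varphi_y,\varphi_{y'}\rangle=e^{-|y-y'|^2/2}$. Hence $\mathcal L_\sigma$ is the squared norm of $\mathbb E_x\varphi_{\mathbf g(x)/\sigma}$.

In coordinates that diagonalise $\Pi$, consider the unit vector $h(z)=\prod_i(2b_i/\pi)^{1/4}e^{-b_iz_i^2}$. Take $b_i=\frac{1-a}{1+a}$ on the range of $\Pi$ and $b_i=1$ elsewhere. A Gaussian integral gives
$$\langle h,\varphi_y\rangle=\prod_i\Big(\frac{2\sqrt{b_i}}{1+b_i}\Big)^{1/2}e^{-b_iy_i^2/(1+b_i)}=(1-a^2)^{m/4}\,e^{-|y|^2/2+a|\Pi y|^2/2}.$$
By Cauchy–Schwarz and then Jensen's inequality,
$$\mathcal L_\sigma\ge\big(\mathbb E\langle h,\varphi_{\mathbf g/\sigma}\rangle\big)^2\ge(1-a^2)^{m/2}\exp\Big(-\frac Ns+\frac as\,\mathbb E|\Pi\mathbf g|^2\Big).$$
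Finally, $\log(1-a^2)\ge-2a^2$. ∎

Taking $\Pi$ to be the identity and $a=1/(2s)$ proves the lower bound in Theorem 1.

**Lemma A.2.** *Let $\mathbf g$ be $C$-efficient, $0<\theta\le1$ and $s\ge2\sqrt{C/\theta}$. Let $U$ be a space of functions of dimension at most $\theta N$, with orthogonal projection $\Pi_U$. Then*
$$\sum_n\|\Pi_Ug_n\|^2\le2\sqrt{C\theta}\,N .$$

*Proof.* Put $m=\dim U$. The operator $\sum_n\langle\cdot,g_n\rangle g_n$ has the same non-zero eigenvalues as the matrix $\mathbb E\,\mathbf g\mathbf g^T$. The left side is the trace of its compression to $U$, so it is at most the sum of the top $m$ eigenvalues. That sum equals $\mathbb E|\Pi\mathbf g|^2$ for some $\Pi$ of rank $m$. Combine (2) and (4) with $a=\sqrt{C/\theta}/s$. ∎

### A.2 Independent Modules are Efficient

Let $n=(2D-1)^r\le s$. On the torus $\mathbb T^r$, let $\phi(\theta)\propto\prod_i\Phi_D(\theta_i)$ have unit norm. Since $\mathbb E\Phi_D=1$ and $\|\Phi_D\|^2=\frac{2D^2+1}{3D}\ge\frac{2D-1}3$, we have $(\mathbb E\phi)^2\le3^r/n$.

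Form a module from the $n$ translates of $\phi$ by the points of $\frac{2\pi}{2D-1}\mathbb Z^r$. It uses $n$ frequencies, and these are distinct modulo $2D-1$. The inner product of its responses at $\theta$ and $\theta'$ is therefore $nG(\theta-\theta')$, where $G$ is the autocorrelation of $\phi$. Here $0\le G\le1=G(0)$ and $\mathbb EG=(\mathbb E\phi)^2$. Using $e^y\le1+(e-1)y$ on $[0,1]$, the module's loss is
$$e^{-n/s}\,\mathbb E\,e^{nG/s}\le\exp\Big(-\frac ns+\frac{(e-1)3^r}{s}\Big).\tag{5}$$

Now take several modules and set $\theta_i=k_i\cdot x$, with all the base frequencies $k_i$ of all the modules rationally independent. Their phases are independent and uniform, so their losses multiply. The total number of frequencies is at most the number of neurons.

Choose $n$ to be the largest odd $r$-th power not exceeding $s$, so that $n\ge s/3^r$. Use $\lfloor N/n\rfloor$ modules of this size. The leftover neurons fill at most two rank-one modules of odd size at most $s$. As $N\ge s$, (5) gives
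$$\log\mathcal L_\sigma+\frac Ns\le(e-1)(9^r+6)\frac N{s^2}.\tag{6}$$
For $r=1$ the constant is $15(e-1)<26$.

On a circle or torus, choose integer base frequencies that satisfy no non-trivial integer relation with coefficients of magnitude at most $t$. For large $t$ the constraints hold exactly. As $t\to\infty$ the phases equidistribute by Weyl's criterion, so the loss tends to the same product. This proves Theorem 1. ∎

## B Efficient Codes Contain Few Harmonic Relations

Write $x'=x+u$ in (1) and apply Jensen's inequality to the average over $x$:
$$\mathcal L_\sigma\ge e^{-N/s}\,\mathbb E_u\prod_{k\in S}\exp\Big(\frac{\lambda_k}se^{ik\cdot u}\Big).$$
Expand each factor with $k\ne0$ as a power series. The average over $u$ keeps the terms whose frequencies sum to zero, and all of these are non-negative. Retaining only those that use each frequency at most once, a $C$-efficient code satisfies
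$$e^{\lambda_0/s}\sum_{\substack{Z\subset S\setminus\{0\}\\ \sum_{k\in Z}k=0}}\ \prod_{k\in Z}\frac{\lambda_k}s\ \le\ e^{CN/s^2}.\tag{7}$$
This is a non-perturbative form of the harmonic penalty in Dorrell et al. (2023). The term $Z=\emptyset$ already gives
$$\sum_n\mu_n^2=\lambda_0\le CN/s.\tag{8}$$

**Lemma B.1.** *Let $\mathbf g$ be $C$-efficient with $C\ge1$. Let $0<\alpha,\beta\le\frac12$, put $R=200C/(\alpha^4\beta^2)$, and suppose $s\ge128R$. Let $S_1=\{k\ne0:\lambda_k\ge\alpha\}$. Then there is a set $S_2=-S_2\subset S_1$ with $|S_1\setminus S_2|\le\beta N$, and a labelling of the pairs $(a,b)\in S_2^2$ as ordinary or exceptional, symmetric in $a$ and $b$, such that:*

1. *for each $a$, at most $3\beta s$ pairs $(a,b)$ are exceptional;*
2. *for each $k$, at most $4Rs$ ordinary pairs have $a+b=k$.*

*Proof.* Put $q=\lceil Rs\rceil\le2Rs$ and $\Delta=\lceil\beta s\rceil\le2\beta s$, noting that $\beta s\ge1$. A *bundle* is a collection of $q$ two-element subsets of $S_1$ with a common sum. The members of a bundle are necessarily disjoint.

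Choose a maximal family of bundles such that no two-element set is used twice and each frequency lies in at most $\Delta$ used sets. Call a frequency *saturated* if it lies in exactly $\Delta$. Obtain $S_2$ from $S_1$ by deleting the saturated frequencies and their negatives. Label $(a,b)$ exceptional if $a=b$ or if $\{a,b\}$ is used.

Property 1 holds because $\Delta+1\le3\beta s$. By maximality, fewer than $q$ unused two-element subsets of $S_2$ share any given sum, which gives property 2. It remains to show that at most $\beta N/2$ frequencies are saturated. Suppose not. Then at least $\beta^2Ns/4$ sets are used.

**Many quadruples.** Take distinct members $E,E'$ of one bundle with $E\cap(-E')=\emptyset$. We call $Q=E\cup(-E')$ a *quadruple*. It is a four-element subset of $S_1$ with sum zero. Each used $E$ has at least $q-3\ge Rs/2$ admissible partners $E'$, and each $Q$ arises at most $\binom42=6$ times. The number $H$ of quadruples therefore satisfies
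$$H\ge\beta^2RNs^2/48 .$$

**Few overlaps.** A given frequency lies in at most $2\Delta q$ quadruples. Two given frequencies lie together in at most $2q+2\Delta\le4q$. Indeed, if they form $E$ or $-E'$, there are at most $q$ completions in each case. If one lies in $E$ and the other in $-E'$, there are at most $\Delta$ choices of $E$, and each determines $E'$. Distinct quadruples cannot share three frequencies, since both sum to zero.

**A random subset.** Let $Y$ contain each element of $S_1$ independently with probability $p_0=\alpha/s$. Given $Q\subset Y$, the expected number of other quadruples in $Y$ that meet $Q$ is at most
$$4\cdot2\Delta q\,p_0^3+6\cdot4q\,p_0^2\le32\,q\,p_0^2\le\frac{64R}s\le\frac12 ,$$
where we used $\Delta p_0\le1$. Let $\nu$ count the quadruples in $Y$ that meet no other quadruple in $Y$. Its expectation is at least $Hp_0^4/2$.

Unions of these isolated quadruples give $2^\nu$ distinct zero-sum subsets of $Y$. The expected number of zero-sum subsets of $Y$ is $\sum_Zp_0^{|Z|}$, over zero-sum $Z\subset S_1$, and by (7) this is at most $e^{CN/s^2}$. Jensen's inequality now gives
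$$\frac{CN}{s^2}\ge\frac{\log2}2\,Hp_0^4\ge\frac{200\log2}{96}\,\frac{CN}{s^2}.$$
Since $200\log2>96$, this is a contradiction. ∎

## C Analysis that Leads to Multiple Modules

### C.1 Non-negativity Creates Harmonic Relations

For a finite set $E$ of frequencies, let $P_n(E)=\sum_{k\in E}f_n(k)^2$. Let $\mathcal E(E)$ be the number of solutions of $a-b=a'-b'$ in $E$.

**Lemma C.1.** *For every neuron, $f_n(k)\le\mu_n$ for all $k$, and*
$$P_n(E)^2\le\mu_n\sum_{a,b\in E}f_n(a)f_n(b)f_n(a-b)\le\mu_n^3\sqrt{\mathcal E(E)}.$$

*Proof.* The first claim follows from $g_n\ge0$. Let $h$ be the part of $g_n$ with frequencies in $E$. Cauchy–Schwarz with the non-negative weight $g_n$ gives
$$P_n(E)^2=|\mathbb E\,g_n\bar h|^2\le\mu_n\,\mathbb E\,g_n|h|^2 .$$
Expanding the right side in Fourier coefficients gives the first inequality. For the second, bound $f_n(a)f_n(b)$ by $\mu_n^2$, group the pairs by their difference, and apply Cauchy–Schwarz with $\sum_kf_n(k)^2=1$. ∎

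### C.2 Proof of Theorem 2

Set
$$\tau=\frac{\delta^3}{112},\quad A=\frac C\tau,\quad\alpha=\frac{\tau^2}{4C},\quad\beta=\frac{\tau^2}{6A},\quad R=\frac{200C}{\alpha^4\beta^2},$$
$$\eta=\frac{\tau^2}{8R\sqrt{A/\alpha}},\quad\kappa=\frac{\tau^4}{16A^4R},\quad\gamma=\frac{\kappa\alpha\eta^4}2 .$$
These numbers and their reciprocals are bounded by fixed powers of $C/\delta$. Taking $c$ large, we may assume $s\ge128R$. This also meets the hypothesis of Lemma A.2 with $\theta=\alpha$.

**Step 1: Pruning.** Call neuron $n$ *good* if $\mu_n^2\le A/s$. By (8), at most $\tau N$ neurons are not good. Take $S_2$ from Lemma B.1 and put $S_3=\{k\in S_2:\lambda_k\le1/\alpha\}$.

Every frequency outside $S_3$ lies in one of four classes, each of total power $\sum\lambda_k\le\tau N$:

- The zero frequency, by (8).
- Those with $\lambda_k<\alpha$, because $|S|\le N$ and $\alpha\le\tau$.
- Those with $\lambda_k>1/\alpha$. There are at most $\alpha N$ of them, so Lemma A.2 bounds their power by $2\sqrt{C\alpha}\,N=\tau N$.
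- Those in $S_1\setminus S_2$. There are at most $\beta N\le\alpha N$ of them, so the same bound applies.

**Step 2: A population inequality.** Let $E_n=-E_n\subset S_3$ be any sets, with $E_n$ empty unless $n$ is good. By symmetry we may replace $a-b$ by $a+b$ in Lemma C.1. For each neuron, the exceptional pairs contribute at most
$$\mu_n^2\sum_{(a,b)\text{ exceptional}}\frac{f_n(a)^2+f_n(b)^2}2\le\frac As\cdot3\beta s=\frac{\tau^2}2 .$$
Summing over neurons and using Cauchy–Schwarz,
$$\frac1N\Big(\sum_nP_n(E_n)\Big)^2\le\frac{\tau^2N}2+\sqrt{\frac As}\ \sum_n\ \sum_{\substack{(a,b)\in E_n^2\\ \text{ordinary}}}f_n(a)f_n(b)f_n(a+b).\tag{9}$$

**Step 3: Large coefficients carry the power.** For good $n$, apply (9) to $E_n=\{k\in S_3:f_n(k)\le\eta/\sqrt s\}$. For a fixed ordinary pair, the sum over neurons is at most
$$\frac\eta{\sqrt s}\sqrt{\lambda_b\lambda_{a+b}}\le\frac\eta{\sqrt{\alpha s}}\sqrt{\lambda_{a+b}} .$$
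Each value of $a+b$ occurs at most $4Rs$ times, and $\sum_k\sqrt{\lambda_k}\le\sqrt{|S|N}\le N$. The last term of (9) is therefore at most $4\eta R\sqrt{A/\alpha}\,N=\tau^2N/2$. Hence $\sum_nP_n(E_n)\le\tau N$.

Define $\Lambda_n=\{k\in S_3:f_n(k)>\eta/\sqrt s\}$ for good $n$, and $\Lambda_n=\emptyset$ otherwise. Together with Step 1, we have shown
$$\sum_n\big(1-P_n(\Lambda_n)\big)\le6\tau N.\tag{10}$$
Each $k\in S_3$ lies in at most $\lambda_ks/\eta^2\le s/(\alpha\eta^2)$ of these sets. So for every $m$,
$$|\Lambda_m|\le\frac s{\eta^2},\qquad\sum_n|\Lambda_n\cap\Lambda_m|\le\frac{s^2}{\alpha\eta^4}.\tag{11}$$

**Step 4: Finding one module.** Let $E_n=-E_n\subset\Lambda_n$ satisfy $\sum_nP_n(E_n)>\tau N$. Let $w(a,b)$ be the number of neurons with $a,b\in E_n$.

Only pairs with $a+b\in S$ contribute to the sum in (9), and each term is at most $(A/s)^{3/2}$. Therefore
$$\sum_{\substack{(a,b)\text{ ordinary}\\ a+b\in S}}w(a,b)\ge\frac{\tau^2Ns^2}{2A^2}.$$
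This sum has at most $4RsN$ terms. By Cauchy–Schwarz,
$$\sum_{n,m}|E_n\cap E_m|^2=\sum_{a,b}w(a,b)^2\ge\kappa Ns^3 .$$
Choose $m$ with $\sum_n|E_n\cap E_m|^2\ge\kappa s^3$, and set
$$F=E_m,\qquad I=\{n:|E_n\cap F|\ge\gamma s\}.$$
By (11), neurons outside $I$ contribute at most $\gamma s\cdot s^2/(\alpha\eta^4)=\kappa s^3/2$ to that sum. Each neuron in $I$ contributes at most $s^2/\eta^4$. Thus $|I|\ge\kappa\eta^4s/2\ge\gamma s$. In particular $I$ is non-empty, so $|F|\ge\gamma s$ and $m\in I$. Using (11) again,
$$\gamma s\le|I|\le\frac s{\alpha\eta^4\gamma},\qquad\gamma s\le|F|\le\frac s{\eta^2}.\tag{12}$$

**Step 5: Finding all the modules.** Start from $E_n=\Lambda_n$. While $\sum_nP_n(E_n)>\tau N$, extract a module $(I,F)$ as in Step 4, and replace $E_n$ by $E_n\setminus F$ for each $n\in I$. The sets stay symmetric.

A neuron loses at least $\gamma s$ frequencies whenever it joins a module, so it joins at most $1/(\gamma\eta^2)$ modules. By (12), the process stops after $M\le N/(\gamma^2\eta^2s)$ steps. At that point $\Lambda_n\subset F(n)\cup E_n$. By (10), the error in (b) is at most $7\tau N\le\delta N$.

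A neuron in no module contributes $1$ to this error. So at least $N/2$ neurons lie in modules, and (12) gives $M\ge\alpha\eta^4\gamma N/(2s)$. This proves (a) and (b).

**Step 6: Correlations.** Take the neuron $m$ of Step 4 as the reference cell. Since $F\subset\Lambda_m$, its coefficients on $F$ exceed $\eta/\sqrt s$. Every $n\in I$ has $\Lambda_n\neq\emptyset$, so $\eta/\sqrt s<\mu_n\le\sqrt{A/s}$.

The correlogram $u\mapsto\mathbb E_x\,g_n(x)g_m(x+u)$ is non-negative. Its mean is $\mu_n\mu_m\le A/s$, and its mean square is $\sum_kf_n(k)^2f_m(k)^2\ge\gamma\eta^4/s$. Its supremum is at least the ratio of the two, so $\rho(n,m)\ge\gamma\eta^4/A$. This proves (c).

For (d), discard the neurons with $1-P_n(\Lambda_n)>\delta^2/16$. By (10), there are at most $\delta N$. Any two remaining neurons are good, and
$$\rho(n,m)\le\sum_kf_n(k)f_m(k)\le\frac As|\Lambda_n\cap\Lambda_m|+\frac\delta4+\frac\delta4 .$$
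By (11), for each remaining $n$ the right side reaches $\delta$ for at most $2As/(\delta\alpha\eta^4)$ values of $m$. ∎

## D From Modules to Lattices

A *progression* of dimension $j$ and size $\ell_1\cdots\ell_j$ is a set
$$\mathcal P=\Big\{k_0+\sum_{i=1}^jm_ik_i:\ m_i\in\mathbb Z,\ 0\le m_i<\ell_i\Big\}.$$
We use two published results. In both, $E$ is a finite subset of a torsion-free abelian group, $K\ge2$, and $c_0$ is an absolute constant.

**Balog–Szemerédi–Gowers** (Balog & Szemerédi, 1994; Gowers, 1998; see Tao & Vu, 2006, §2.5). If $\mathcal E(E)\ge|E|^3/K$, then some $E'\subset E$ has $|E'|\ge K^{-c_0}|E|$ and $|E'+E'|\le K^{c_0}|E'|$.

**Freiman–Bilu** (Green & Tao, 2006, Theorem 1.7, with $\varepsilon=1$). If $|E|\ge2$ and $|E+E|\le K|E|$, then $E$ is covered by at most $\exp(c_0K^3\log^3K)$ translates of a progression of dimension at most $\log_2K+1$ and size at most $|E|$.

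*Proof of Theorem 3.* Apply Theorem 2 with $\delta_0=\delta/16$, and let $B$ be its constant. Below, 'bounded' and $O_*(\cdot)$ refer to constants depending only on $C$ and $\delta$. We assume $s$ exceeds a sufficiently large such constant.

**Step 1: Covering each module by progressions.** Fix a module $(I,F)$ with reference cell $m$, and put $\zeta=\delta_0/B^3$. Let $E\subset F$ have $|E|\ge\zeta s$. Theorem 2(c) gives $P_m(E)\ge|E|/(B^2s)$ and $\mu_m\le B/\sqrt s$. By Lemma C.1,
$$\mathcal E(E)\ge\frac{P_m(E)^4}{\mu_m^6}\ge\frac\zeta{B^{14}}|E|^3 .$$
Apply the two theorems in turn, in the group generated by $S$. By the pigeonhole principle, some progression of dimension $O(\log(C/\delta))$ and size at most $Bs$ contains at least $\zeta's$ elements of $E$, where $\zeta'=\zeta'(C,\delta)>0$.

Start with $E=F$, remove these elements, and repeat. After a bounded number of steps, fewer than $\zeta s$ frequencies remain. A neuron lies in at most $B$ modules, and if it lies in any then $f_n^2\le B^2/s$. The leftover frequencies therefore cost it at most $B\cdot\zeta s\cdot B^2/s=\delta_0$ in power.

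We now have $O_*(N/s)$ progressions. Assign to each neuron the boundedly many that come from its modules. Summed over neurons, the power outside the assigned progressions is at most $2\delta_0N$.

**Step 2: A lattice cell for each progression.** Given $\mathcal P$ as above, set
$$\ell_0=1,\qquad r=j+1,\qquad t=\lceil r^2/\delta_0\rceil,\qquad D_i=t\ell_i .$$
Let $v(k)$ count the integer points of the box $\prod_{i=0}^j[0,D_i)$ with $\sum_im_ik_i=k$. Then
$$\psi(x)=\frac{\big|\sum_kv(k)e^{ik\cdot x}\big|^2}{\|v\|_{\ell^2}^2}$$
is a lattice cell (3) of rank $r$. It has at most $2^r\prod_iD_i=O_*(s)$ frequencies, and
$$\hat\psi(k)=1-\frac{\|v-v(\cdot-k)\|_{\ell^2}^2}{2\|v\|_{\ell^2}^2}\in[0,1].$$

For $0\le a\le\ell_i$, let $v'$ be the same count as $v$, restricted to the slab $0\le m_i<a$. Then
$$v-v(\cdot-ak_i)=v'-v'(\cdot-D_ik_i).$$
The box contains $t$ disjoint translates of the slab. As $v'\ge0$, this gives $\|v\|_{\ell^2}^2\ge t\|v'\|_{\ell^2}^2$, and so
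$$\|v-v(\cdot-ak_i)\|_{\ell^2}^2\le2\|v'\|_{\ell^2}^2\le\tfrac2t\|v\|_{\ell^2}^2 .$$
Every $k\in\mathcal P$ is a sum of $r$ such shifts. The triangle inequality gives
$$\hat\psi(k)\ge1-r^2/t\ge1-\delta_0\qquad(k\in\mathcal P).$$
In particular $\zeta's/4\le\|\psi\|^2\le O_*(s)$. This proves (a).

**Step 3: Filtering.** Define convolution by $(\psi*h)(x)=\mathbb E_u\,\psi(x-u)h(u)$. Let $\psi_1,\dots,\psi_J$ be the cells assigned to neuron $n$. Put
$$e_0=g_n,\qquad e_i=e_{i-1}-\psi_i*e_{i-1},\qquad \tilde g_n=g_n-e_J=\sum_{i=1}^J\psi_i*e_{i-1}.$$
Then $\hat e_J=\hat g_n\prod_i(1-\hat\psi_i)$. The product lies in $[0,1]$ everywhere, and is at most $\delta_0$ on the assigned progressions. Hence
$$\sum_n\|g_n-\tilde g_n\|^2\le2\delta_0N+\delta_0^2N\le4\delta_0N .$$

**Step 4: Sampling translates.** We use Maurey's argument (Pisier, 1981). If $J=0$, take $h_n=0$. Otherwise, since $\psi_i\ge0$ has mean one, we have $\mathbb E|e_i|\le2^i\mu_n$. Thus
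$$W=\sum_{i=1}^J\mathbb E|e_{i-1}|=O_*(1/\sqrt s).$$
Draw $(i,u)$ with density $|e_{i-1}(u)|/W$. The random function $W\operatorname{sign}(e_{i-1}(u))\,\psi_i(\cdot-u)$ has expectation $\tilde g_n$, and its norm is at most some bounded $W_0$.

The average of $\lfloor W_0^2/\delta_0\rfloor+1$ independent draws has expected squared error less than $\delta_0$. Fix a sample achieving this. As $\mathbb R^d$ is dense in the torus, its shifts may be taken in $\mathbb R^d$.

**Step 5: Rounding phases.** Put $\epsilon=\sqrt{\delta_0}/W_0$. For each listed cell, divide the torus of phases $(k_i\cdot u)_i$ into boxes of side at most $\epsilon/(rD_i)$ in coordinate $i$. This takes $O_*(s)$ boxes. Choose one shift $u\in\mathbb R^d$ from every box that contains one.

Two shifts in the same box change the phase of each frequency of $\psi$ by at most $\epsilon$. The corresponding translates therefore differ by at most $\epsilon\|\psi\|$ in norm. Round each sampled shift to its chosen representative, and call the result $h_n$. Rounding moves the sample average by at most $\epsilon W_0=\sqrt{\delta_0}$. By the triangle inequality,
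$$\sum_n\|g_n-h_n\|^2\le(2+1+1)^2\delta_0N=\delta N .$$
This proves (b).

**Step 6: Lower bounds.** Suppose all the $h_n$ lay in a space of dimension at most $N/(25C)$. For $s\ge10C$, Lemma A.2 would give $\sum_n\|g_n-h_n\|^2\ge3N/5>\delta N$. So more than $N/(25C)$ translates are needed. All the translates of one cell span at most $B's$ dimensions, which gives the bound on the number of cells. ∎

## E Analysis of Finite Rooms

*Proof of Corollary 4.* Let $\omega$ be the Gaussian density of $x-x'$, and put
$$H_\sigma(u)=\mathbb E_y\,e^{-|\mathbf g(y)-\mathbf g(y+u)|^2/2\sigma^2},\qquad\text{so that}\qquad \mathcal L^{\rm room}_\sigma=\int H_\sigma\,\chi\,\omega .$$
The function $H_\sigma$ is the autocorrelation of the map $y\mapsto\varphi_{\mathbf g(y)/\sigma}$ from Lemma A.1. Its Fourier coefficients are therefore non-negative and summable, and its mean is $\mathcal L_\sigma$. Since $\omega$ has a non-negative Fourier transform, $\int H_\sigma\,\omega\ge\mathcal L_\sigma$.

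If we replace $\mathbf g(x)$ by $\mathbf g(tx)$ and let $t\to\infty$, this integral tends to $\mathcal L_\sigma(\mathbf g)$. As $\chi\le1$, it follows that $\inf\mathcal L_\sigma^{\rm room}\le\inf\mathcal L_\sigma$. The first claim now follows from Theorem 1.

Jensen's inequality gives $H_{2\sigma}\le H_\sigma^{1/4}$. By Hölder's inequality,
$$\mathcal L_{2\sigma}\le\int H_\sigma^{1/4}\,\omega\le\big(\mathcal L^{\rm room}_\sigma\big)^{1/4}V^{3/4},\qquad V=\int\chi^{-1/3}\,\omega .$$
Here $V\ge1$ depends only on $d$ and $l/L$. It is finite because $\chi^{-1/3}=O(|u|^{-2/3})$ near zero. Taking logarithms and using $N\ge s^2$,
$$\log\mathcal L_{2\sigma}\le-\frac N{4s}+(4C+12\log V)\frac N{(4s)^2}.$$
This is the second claim, with $c_1=12\log V$. Finally, $(2\sigma)^2\le N$, as Theorems 2 and 3 require. ∎

## F Ablations and Sharpness

**No Non-negativity.** Let $N\ge s$ be odd. Use one constant neuron and the pairs $\sqrt2\cos(k_j\cdot x)$, $\sqrt2\sin(k_j\cdot x)$, with rationally independent $k_j$. Each pair has loss $e^{-2/s}\,\mathbb E\,e^{(2/s)\cos\theta}\le e^{-2/s+1/s^2}$. So (2) holds with $C=3/2$. Yet each neuron has non-zero $\rho$ with at most one other neuron. Parts (a) and (c) of Theorem 2 cannot both hold once $s>2B$.

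**No Actionability.** Let $s$ be an odd integer dividing $N$. Take the rank-one code of Appendix A.2 on the circle, which has $\mu_n^2\le3/s$. Replace $\mathbf g(\theta)$ by $\mathbf g(t\theta^2)$ for $\theta\in[0,2\pi)$, and renormalise each neuron. As $t\to\infty$, the angle $t\theta^2$ equidistributes, so the norms and the loss tend to their old values. Thus (2) eventually holds with $C=26$.

By van der Corput's lemma, the Fourier coefficients of $e^{ijt\theta^2}$ are uniformly $O(t^{-1/2})$ for integer $j\ne0$. So any $B^2s$ frequencies carry at most $3/s+o(1)$ of a neuron's power. Parts (a) and (b) of Theorem 2 cannot both hold once $s>6$.

**The Rank Must Grow Like $\log C$.** Let $s=(2D-1)^r$ divide $N$, and take the rank-$r$ code of Appendix A.2 with rationally independent base frequencies. By (6), it is $(3\cdot9^r)$-efficient.

The frequencies of a lattice cell of rank below $r$ lie in a rational subspace of dimension below $r$. Such a subspace contains at most $(2D-1)^{r-1}$ frequencies of any one module. Each of these carries at most $3^r/s$ of a neuron's power. Hence $B'$ such cells capture at most $3^rB'/(2D-1)$ of that power, which tends to zero as $D\to\infty$. Rank $r$ is therefore needed in Theorem 3 when $C=3\cdot9^r$.

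**The Constant $B$ Must Grow Like a Power of $C$.** Use independent rank-one modules of odd size $n\le s$, with $n$ dividing $N$. By (5), this code is $C$-efficient with $C=6s/n$. Each neuron has $n$ Fourier coefficients, none larger than its mean, so its squared mean is at least $1/n$. Theorem 2(c) then requires $B^2\ge s/n=C/6$. In particular, the tolerance $N/\sigma^4$ in (2) cannot be replaced by one of larger order.
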